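# On Root-$n$ Estimation of the Link under Quantile Independence

Claude

*Autonomous unpublished manuscript*

In the transformation model $Y=g(\boldsymbol\gamma^T\mathbf X+\epsilon)$, average derivative quantile regression estimates $\boldsymbol\gamma$ at the rate $n^{-1/2}$ as soon as one conditional quantile of $\epsilon$ is free of $\mathbf X$. The link $g$ is then estimable only at a nonparametric rate, although under full independence it too can be estimated at the rate $n^{-1/2}$. We study the cases in between, where the quantiles of $\epsilon$ are free of $\mathbf X$ at the levels in a known compact set $A$. We assume that $g$ has $s\ge6$ derivatives, that the densities are Lipschitz and locally bounded below, that the index has a sufficiently wide range, and that $\boldsymbol\gamma$ is known or $n^{1/2}$-consistently estimated. We find the minimax $L_2$ rate for every $A$, in terms of an explicit function $I(\omega)$ built from the gaps of $A$, and attain it with a closed-form estimator. The rate $n^{-1/2}$ requires of the order of $(\log n)^2$ levels, and a geometric grid of that size suffices. For fixed $A$, it is attainable if and only if $\int d\omega/I(\omega)<\infty$. This fails for every finite set, holds for some countable sets, and holds for every set of Hausdorff dimension greater than $1/3$. The constant $1/3$ is sharp.

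AMS 2020 *subject classifications.* Primary 62G08; secondary 62C20, 28A80.

*Key words and phrases.* Average derivative estimate, transformation model, link function, quantile independence, minimax rate, spacings, Hausdorff dimension.

## 1. Introduction

Let $\theta_\alpha(\mathbf x)$ be the conditional $\alpha$th quantile of a response $Y$ given a $d$-vector of covariates $\mathbf X=\mathbf x$. Chaudhuri, Doksum and Samarov (1997), referred to below as CDS, showed that the weighted average gradient $\boldsymbol\beta_\alpha=E\{w(\mathbf X)\nabla\theta_\alpha(\mathbf X)\}$ can be estimated at the rate $n^{-1/2}$. One of their main applications is the transformation model

$$Y=g(\boldsymbol\gamma^T\mathbf X+\epsilon),\qquad |\boldsymbol\gamma|=1,\tag{1.1}$$

with an unknown increasing link $g$. It includes the proportional hazards, proportional odds and accelerated failure time models.

Their method does not need $\epsilon$ to be independent of $\mathbf X$. Suppose that, for one level $\alpha$ and some constant $e_\alpha$,

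$$P(\epsilon\le e_\alpha\mid\mathbf X)=\alpha.\tag{1.2}$$

Then $\theta_\alpha(\mathbf x)=g(\boldsymbol\gamma^T\mathbf x+e_\alpha)$, and $\boldsymbol\beta_\alpha$ is a multiple of $\boldsymbol\gamma$. So for the rate at which $\boldsymbol\gamma$ is estimated, one level is as good as all of them.

The link behaves differently. CDS propose to estimate it by smoothing a single quantile curve, at the rate $n^{-2/5}$. When (1.2) holds at every level, Horowitz (1996) and Ye and Duan (1997) obtain the rate $n^{-1/2}$. We ask how much independence the faster rate needs.

### 1.1. Quantile independence at a set of levels

Suppose that (1.2) holds for all $\alpha$ in a nonempty compact set $A\subset(0,1)$, with Lebesgue measure $|A|$. A *gap* of $A$ is a bounded component $(a,a')$ of its complement. For each gap write $l=a'-a$ and $\lambda=e_{a'}-e_a$. Define

$$I(\omega)=1+|A|\omega^2+\sum_{\text{gaps}}\frac{2(1-\cos\omega\lambda)}{l},\qquad V(K)=\int_0^K\frac{d\omega}{I(\omega)}.\tag{1.3}$$

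The function $I$ measures the information about the component of $g$ at frequency $\omega$. Informally, the difference between the sample quantile curves at levels $a$ and $a'$ estimates $g(z+e_{a'})-g(z+e_a)$, with variance proportional to $l$. A gap of length about $1/\omega$ therefore contributes information of order $\omega$, whereas a single curve contributes information of order one.

For a link with $s$ derivatives, let $K_n$ solve $K^{2s}V(K)=n$, and put

$$R_n=K_n^{-s}=\{V(K_n)/n\}^{1/2}.\tag{1.4}$$

Our main theorem says that, for $s\ge6$ and under Conditions 1–4 of Section 2, $R_n$ is the minimax $L_2$ rate for $g$. The next two examples, verified in Section 4, are to be read under those conditions.

EXAMPLE 1.1. A fixed finite set of levels, such as the three quartiles, gives the same rate $n^{-s/(2s+1)}$ as the median alone. If $A$ consists of $m$ equally spaced levels spanning a fixed interval, the rate $n^{-1/2}$ requires $m\ge cn^{1/(4s)}$. Theorem 2.2 shows that of the order of $(\log n)^2$ levels suffice if they cluster geometrically.

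EXAMPLE 1.2. Let $A=\{\frac12\}\cup\{\frac12+\frac14\exp(-k^a):k\ge1\}$, where $0<a\le1$. Then

$$nR_n^2\asymp\begin{cases}1,&a<1/2,\\ \log\log n,&a=1/2,\\ (\log n)^{2-1/a},&a>1/2.\end{cases}$$

Thus countably many restrictions, accumulating rapidly at the median, can give the same rate as full independence.

### 1.2. Earlier work

The two extreme cases are known. For one level, the problem is nonparametric quantile regression on the index; see Stone (1982) and Chaudhuri (1991). For root-$n$ estimation of the transformation under independence, see also Chen (2002) and, for a nonparametric regression function, Chiappori, Komunjer and Kristensen (2015). Later work on quantile index models, such as Khan (2001) and Lee (2022), is mainly concerned with $\boldsymbol\gamma$ and $\boldsymbol\beta_\alpha$. Masten and Poirier (2023) study quantile independence on a general set of levels from the point of view of identification. We know of no earlier result on how the rate for the link depends on that set.

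Our estimator combines generalized least squares for sample quantiles [Lloyd (1952), Parzen (1979)] with the alignment of shifted curves [Härdle and Marron (1990)]. The terms of (1.3) vanish at resonant frequencies, as in the deconvolution problem of Johnstone and Raimondo (2004). The impossibility argument for a single value $g(t)$ is of the type used by Chamberlain (1986).

Section 2 gives the estimator and the theorems, Section 3 discusses them, and Section 4 contains the proofs.

## 2. Estimation and main results

We observe $n$ independent copies of $(\mathbf X,Y)$ from (1.1). Fix an integer $s\ge6$, a constant $B\ge1$, a level $\alpha_0\in A$, and a closed interval $J\subset(-1,1)$ of positive length on which $g$ is to be estimated. Write $H^s$ for the $L_2$ Sobolev space and $\|\cdot\|_J$ for the norm of $L_2(J)$.

*Condition 1:* The link $g$ is continuous and strictly increasing on $\mathbb R$, and $\|g\|_{H^s[-1,1]}\le B$. Further, $g(-1)<-2$, $g(1)>2$, and $|g|<1$ on $J$.

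*Condition 2:* The density $f_{\mathbf X}$ is $B$-Lipschitz on $\mathbb R^d$ and vanishes for $|\mathbf x|>B$. The density of $\boldsymbol\gamma^T\mathbf X$ is at least $1/B$ on $[-\pi,\pi]$.

*Condition 3:* The conditional density $f(e|\mathbf x)$ of $\epsilon$ is $B$-Lipschitz in $(e,\mathbf x)$, and is at least $1/B$ for $|e|\le2$.

*Condition 4:* Relation (1.2) holds for every $\alpha\in A$, with unknown constants $e_\alpha\in[-1,1]$ and $e_{\alpha_0}=0$.

The numerical constants fix the units of $\mathbf X$ and $Y$. They also require the index to range widely enough for each quantile curve to pass through $g(J)$ with room to spare. The normalization $e_{\alpha_0}=0$ makes $g$ the $\alpha_0$th quantile curve. Let $\mathcal P_A(B)$ be the class of models satisfying Conditions 1–4.

The estimator uses a unit vector $\tilde{\boldsymbol\gamma}$ close to $\boldsymbol\gamma$. Divide $[-\pi,\pi)$ into $N=\lceil n^{1/3}\rceil$ equal bins $C_p$ with midpoints $z_p$. Let $n_p$ be the number of observations with $\tilde{\boldsymbol\gamma}^T\mathbf X\in C_p$. Let $Q_p(\alpha)$ be the $\lceil\alpha n_p\rceil$th smallest of their responses, or zero if $n_p=0$.

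Choose smooth functions $\Psi$ and $\Psi^*$ as follows. The first is supported in $[-2,2]$ and satisfies $\Psi(y)=y$ for $|y|\le1$. The second equals $0$ for $y\le-2$ and $1$ for $y\ge2$. For $\alpha\in A$ and integer $k$, put

$$T_k(\alpha)=\frac1N\sum_p\Psi(Q_p(\alpha))\exp(-ikz_p),\qquad \hat e_\alpha=\frac{2\pi}N\sum_p\{\Psi^*(Q_p(\alpha))-\Psi^*(Q_p(\alpha_0))\},$$

and let $\hat\phi_k(\alpha)=\exp(ik\hat e_\alpha)$.

Next we select finitely many pairs of levels for each frequency. For $j\ge0$, divide $[0,1]$ into $2^j$ equal closed cells. Mark the smallest and the largest point of $A$ in each cell that meets $A$. Let $\mathcal F_j$ consist of the pairs $(a,a')$ of consecutive marked points with $a'-a\ge8^{-j}$. Let $j(k)$ be the least $j\ge0$ with $2^j\ge B|k|$. For complex functions on $A$, define

$$\langle\phi,\psi\rangle_k=\overline{\phi(\alpha_0)}\psi(\alpha_0)+\sum_{(a,a')\in\mathcal F_{j(k)}}\frac{\overline{\{\phi(a')-\phi(a)\}}\,\{\psi(a')-\psi(a)\}}{a'-a},$$

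with seminorm $\|\cdot\|_k$. Finally, set

$$\hat G_k=\frac{\langle\hat\phi_k,T_k\rangle_k}{\|\hat\phi_k\|_k^2},\qquad \hat g_K(t)=\sum_{|k|\le K}\hat G_k\exp(ikt),\qquad\hat V(K)=\sum_{|k|\le K}\|\hat\phi_k\|_k^{-2}.$$

Our estimator is $\hat g=\hat g_{\hat K}$, where $\hat K$ is the largest integer $K\ge0$ with $K^{2s}\hat V(K)\le n$. It uses $A$, $s$ and $B$, but needs no density estimate.

### 2.1. The minimax rate

For $P_0\in\mathcal P_A(B)$, let $\mathcal N(P_0)$ be the set of models in $\mathcal P_A(2B)$ that have the same $\boldsymbol\gamma$, the same law of $\mathbf X$, and the same $e_\alpha$, $\alpha\in A$. The number $R_n$ is constant on $\mathcal N(P_0)$.

THEOREM 2.1. *Let $s\ge6$.*

*(a) For every $\eta>0$ and $B'>0$ there are $C$ and $n_0$ with the following property. For all $n\ge n_0$, all $A$, all $P\in\mathcal P_A(B)$ and all nonrandom unit vectors with $|\tilde{\boldsymbol\gamma}-\boldsymbol\gamma|\le B'n^{-1/2}$,*

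$$P\{\|\hat g-g\|_J>CR_n\}\le\eta.$$

*(b) Let $g_0$ be infinitely differentiable with $\inf g_0'>0$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $A$, all $P_0\in\mathcal P_A(B)$ with link $g_0$, and every estimator $\check g$,*

$$\sup_{P\in\mathcal N(P_0)}P\{\|\check g-g\|_J\ge cR_n\}\ge c.$$

REMARK 2.1. Part (b) holds even when $\boldsymbol\gamma$ and the $e_\alpha$ are known. By conditioning, part (a) applies when $\tilde{\boldsymbol\gamma}$ is any $n^{1/2}$-consistent estimate computed from a separate half of the sample. Under the conditions of the theorem in CDS, one may take $\hat{\boldsymbol\beta}_{\alpha_0}/|\hat{\boldsymbol\beta}_{\alpha_0}|$.

### 2.2. The number of levels

The constants in Theorem 2.1 do not depend on $A$, so $A$ may change with $n$.

THEOREM 2.2. *Let $s\ge6$ and $P\in\mathcal P_A(B)$. The following hold for large $n$, with constants that do not depend on $A$, $m$ or $P$.*

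*(a) If $A$ has $m$ points, then $R_n\ge cn^{-1/2}(1+m^{-1/2}\log n)$.*

*(b) If $m\ge\log n$ and $A=\{\alpha_0\}\cup\{\alpha_0+B^{-1}n^{-k/m}:0\le k\le m-2\}$, then $R_n\le Cn^{-1/2}(1+m^{-1/2}\log n)$.*

Hence the smallest number of levels that permits the rate $n^{-1/2}$ is of exact order $(\log n)^2$.

### 2.3. A fixed set of levels

Call a parameter *root-$n$ estimable* on a class if some estimator has an error that is $O_p(n^{-1/2})$ uniformly over the class.

THEOREM 2.3. *Fix $A$, and let $P_0$ be as in Theorem 2.1(b), with $s\ge6$. The link is root-$n$ estimable in $L_2(J)$ on $\mathcal N(P_0)$ if and only if*

$$V(\infty)=\int_0^\infty\frac{d\omega}{I(\omega)}<\infty.\tag{2.1}$$

*If $s\ge7$, the same condition is necessary and sufficient for root-$n$ estimability of $g(t)$, at any given $t\in J$.*

Condition (2.1) involves the error quantiles through the $\lambda$'s. The last theorem gives conditions on $A$ alone. With sums taken over the gaps, put

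$$S(r)=|A|+\sum_{l\le r}l,\qquad W(r)=1+\sum_{l>r}\frac1l,\qquad \nu(D)=\frac{1-3D}{1-D}.$$

THEOREM 2.4. *Fix $A$ and $P\in\mathcal P_A(B)$, with $s\ge6$.*

*(a) If $A$ is finite, $R_n\asymp n^{-s/(2s+1)}$. If $A$ is infinite, $R_n=o(n^{-s/(2s+1)})$.*

*(b) The first of the following conditions is necessary for (2.1), and the second is sufficient:*

$$\int_0^1\frac{dr}{S(r)+r^2W(r)}<\infty,\qquad\int_0^1\frac{dr}{[S(r)\{S(r)+r^2W(r)\}]^{1/2}}<\infty.$$

*(c) If the lower box dimension of $A$ exceeds $1/3$, then (2.1) holds. If it exceeds $D\in(0,1/3)$, then $R_n=O(n^{-s/(2s+\nu(D))})$.*

*(d) These bounds are sharp. There is a set of Hausdorff dimension $1/3$ for which (2.1) fails under every error law satisfying Conditions 3 and 4. For each $D\in(0,1/3)$, there are a set of Hausdorff dimension $D$ and such an error law, for a large enough $B$, for which $R_n\ge cn^{-s/(2s+\nu(D))}$ for infinitely many $n$.*

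REMARK 2.2. Hausdorff dimension never exceeds lower box dimension, so (c) also holds with Hausdorff dimension. Regularly spaced sets can be much thinner than (c) requires. A self-similar two-piece Cantor set of any dimension $D\in(0,1)$ has $S(r)\asymp r^{1-D}$, and so satisfies (2.1) by (b).

## 3. Discussion

*A probabilistic form of the criterion.* The function $I-1$ is the characteristic exponent of a symmetric Lévy process. This process has a Brownian component of variance $2|A|$ and, for each gap, makes jumps of sizes $\lambda$ and $-\lambda$, each at rate $1/l$. A real Lévy process with exponent $\psi$ has square integrable local times exactly when $\int\mathrm{Re}\{1/(1+\psi)\}<\infty$ [Bertoin (1996), Theorem V.1]. In the setting of Theorem 2.3, the link is therefore root-$n$ estimable exactly when this process has such local times.

*Smoother densities.* Theorem 2.1 concerns Lipschitz densities, and further smoothness may improve rates slower than $n^{-1/2}$. It does not remove the need for (2.1). For a fixed frequency cutoff, the perturbations used in Section 4 are infinitely differentiable, and each of their derivatives is $O(n^{-1/2})$. Around a smooth $P_0$, the necessity argument is thus unaffected by bounds on any finite number of further derivatives, provided these bounds hold strictly at $P_0$.

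*Further work.* We have not determined the rate for $s<6$; in particular, the twice differentiable case is open. We have obtained rates only, and not limit distributions or efficient constants. It would also be useful to choose $A$ from the data, perhaps starting from the diagnostics that CDS base on the directions of $\hat{\boldsymbol\beta}_\alpha$.

## 4. Proofs

We begin with three lemmas. Unless otherwise stated, positive constants $c,C$ depend only on $B,B',s,d,J$, and $n$ is large. Bounds in probability are uniform over $A$ and $\mathcal P_A(B)$.

Condition 3 implies $f\le B$. Therefore

$$|a'-a|/B\le|e_{a'}-e_a|\le B|a'-a|\qquad(a,a'\in A).\tag{4.1}$$

Put $\phi_k(\alpha)=\exp(ike_\alpha)$.

LEMMA 4.1.

*(a) $|I(\omega)^{1/2}-I(\omega')^{1/2}|\le B|\omega-\omega'|$. In particular, $I(\omega)\asymp I(\omega')$ when $|\omega-\omega'|$ is bounded.*

*(b) For all $r>0$, $I(\omega)\le C\{\omega^2S(r)+W(r)\}$. If $|\omega|r\le2/B$, then $I(\omega)\ge c\omega^2S(r)$.*

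*(c) For $\Omega\ge1$ and $r=1/(B\Omega)$,*

$$\int_\Omega^{2\Omega}\frac{d\omega}{I(\omega)}\le\frac{C\Omega}{[\{1+\Omega^2S(r)\}\{\Omega^2S(r)+W(r)\}]^{1/2}}.$$

*(d) $\|\phi_k\|_k^2\asymp I(k)$ for all integers $k$.*

*Proof.* The number $I(\omega)^{1/2}$ is the $\ell_2$ norm of the vector with entries $1$, $\omega|A|^{1/2}$ and $\{\exp(i\omega\lambda)-1\}l^{-1/2}$. Since $|A|+\sum\lambda^2/l\le B^2$ and $I\ge1$, part (a) follows. Part (b) follows from (4.1) and the inequalities $1-\cos x\le\min(x^2/2,2)$ and $1-\cos x\ge x^2/3$ for $|x|\le2$.

For (c), put $a_1=1+c\Omega^2S(r)$ and $a_2=W(r)-1$. On $[\Omega,2\Omega]$,

$$I(\omega)\ge a_1+\sum_{l>r}2(1-\cos\omega\lambda)/l.$$

This proves the claim if $a_2=0$. Otherwise, Jensen's inequality gives

$$\frac1{I(\omega)}\le\sum_{l>r}\frac1{la_2}\cdot\frac1{a_1+2a_2(1-\cos\omega\lambda)}.$$

The last factor has mean $\{a_1(a_1+4a_2)\}^{-1/2}$ over a period. Its period $2\pi/\lambda$ is at most $2\pi B^2\Omega$. Integrating over $[\Omega,2\Omega]$ proves (c).

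For (d), let $j=j(k)$. The marked points divide the convex hull of $A$ into fewer than $2^{j+1}$ intervals. Each is either a gap of $A$ or contained in one cell. A gap contributes the same term to $I(k)$ and to $\|\phi_k\|_k^2$, if it is retained.

If $(a,a')$ is contained in a cell, then $|k|(e_{a'}-e_a)\le1$. Its term in $\|\phi_k\|_k^2$ is then of exact order $k^2(a'-a)$. So is the total contribution to $I(k)$ of $A\cap[a,a']$ and the gaps inside it. Finally, the discarded intervals contribute at most $2^{j+1}B^2k^28^{-j}\le2$ to either quantity, and both quantities are at least one. $\square$

Since $1\le I(\omega)\le1+B^2\omega^2$, we have $c\le V(K)\le K$ for $K\ge1$. Together with Lemma 4.1, this gives

$$n^{1/(2s+1)}\le K_n\le Cn^{1/(2s)},\qquad R_n\ge cn^{-1/2},\qquad\sum_{|k|\le K}\|\phi_k\|_k^{-2}\asymp V(K)\quad(K\ge1).\tag{4.2}$$

Let $\Lambda$ be the convex hull of $A$. Let $\mathcal H$ be the space of absolutely continuous functions on $\Lambda$ with square integrable derivative, with inner product

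$$\langle\phi,\psi\rangle=\overline{\phi(\alpha_0)}\psi(\alpha_0)+\int_\Lambda\overline{\phi'}\psi'.$$

For a function $\phi$ on $A$, define $\Pi_k\phi\in\mathcal H$ as follows. Its value at $\alpha_0$ is $\phi(\alpha_0)$. Its derivative is $\{\phi(a')-\phi(a)\}/(a'-a)$ on each $(a,a')\in\mathcal F_{j(k)}$, and zero elsewhere. On $\mathcal H$, the map $\Pi_k$ is an orthogonal projection of rank at most $C(1+|k|)$, and $\langle\phi,\psi\rangle_k=\langle\Pi_k\phi,\Pi_k\psi\rangle$.

Put $Z=\tilde{\boldsymbol\gamma}^T\mathbf X$. By Condition 2, its density differs from that of $\boldsymbol\gamma^T\mathbf X$ by $O(n^{-1/2})$. Hence $P(Z\in C_p)\ge c/N$, and $\min_pn_p\ge cn/N$ with probability tending to one. In the upper bounds we condition on the bin memberships and assume this event.

Let $G=\Psi\circ g$. By Condition 1, $G$ is supported in $[-1,1]$, equals $g$ on $J$, and has $H^s(\mathbb R)$ norm at most $C$.

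LEMMA 4.2. *For $\alpha\in A$,*

$$\Psi(Q_p(\alpha))=G(z_p+e_\alpha)+\zeta_p(\alpha)+b_p(\alpha)+\rho_p(\alpha).$$

*Here the $\zeta_p$ are independent centered random elements of $\mathcal H$, the $b_p\in\mathcal H$ are nonrandom, and, for every $\psi\in\mathcal H$,*

$$E|\langle\psi,\zeta_p\rangle|^2\le CNn^{-1}\|\psi\|^2,\qquad\|b_p\|^2\le Cn^{-1},\qquad E\rho_p(\alpha)^2\le Cn^{-4/3}.$$

*The same holds with $\Psi^*$ and $G^*=\Psi^*\circ g$ in place of $\Psi$ and $G$.*

*Proof.* We use only that $G$ and its first two derivatives are bounded, which is also true of $G^*$.

*Step 1.* Let $H_p$ and $H_p^0$ be the distribution functions of $\boldsymbol\gamma^T\mathbf X+\epsilon$ and $Z+\epsilon$, given $Z\in C_p$. Their densities are $B$-Lipschitz and are at least $1/B$ on $[z_p-3/2,z_p+3/2]$. The two distribution functions differ by $O(n^{-1/2})$, and so do their densities.

Consequently, both inverses have bounded Lipschitz derivatives on a fixed neighborhood of $\Lambda$. On $\Lambda$, the inverses and their first derivatives differ by $O(n^{-1/2})$. Thus $b_p=G\circ H_p^{-1}-G\circ(H_p^0)^{-1}$ satisfies $\|b_p\|^2\le C/n$.

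*Step 2.* For $\alpha\in A$, (1.2) and Taylor's formula give

$$H_p^0(z_p+e_\alpha)=\alpha+E\{f(e_\alpha|\mathbf X)(z_p-Z)\mid Z\in C_p\}+O(N^{-2}).$$

The integral of $f(e_\alpha|\mathbf x)f_{\mathbf X}(\mathbf x)$ over the hyperplane $\tilde{\boldsymbol\gamma}^T\mathbf x=z$ is Lipschitz in $z$. Since $z_p$ is the midpoint of $C_p$, the middle term is also $O(N^{-2})$. Hence $(H_p^0)^{-1}(\alpha)=z_p+e_\alpha+O(n^{-2/3})$.

*Step 3.* Put $\Phi=G\circ H_p^{-1}$ and $k=\lceil\alpha n_p\rceil$. Then $\Psi(Q_p(\alpha))=\Phi(U_{(k)})$, where the $U_{(j)}$ are the order statistics of $n_p$ independent uniform variables. Set $U_{(0)}=0$ and $U_{(n_p+1)}=1$. Let $\xi$ be the piecewise linear function with

$$\xi\{j/(n_p+1)\}=U_{(j)}-j/(n_p+1).$$

We have $|U_{(k)}-\alpha-\xi(\alpha)|\le U_{(k+1)}-U_{(k-1)}$ and $E(U_{(k)}-\alpha)^4\le Cn_p^{-2}$. The function $\Phi$ is bounded and has a Lipschitz derivative near $\Lambda$. Therefore

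$$\Phi(U_{(k)})-\Phi(\alpha)-\Phi'(\alpha)\xi(\alpha)$$

has second moment $O(n_p^{-2})=O(n^{-4/3})$. Take $\zeta_p=\Phi'\xi$, and put this remainder and that of Step 2 into $\rho_p$.

The covariance matrix of uniform spacings gives

$$E\Big|\int_0^1v\,\xi'\Big|^2\le\frac1{n_p+2}\int_0^1|v|^2\qquad(v\in L_2[0,1]).$$

In particular, $E\xi(\alpha)^2\le1/n_p$. Since $\zeta_p'=\Phi''\xi+\Phi'\xi'$ almost everywhere, the bound on $\zeta_p$ follows. $\square$

Let $G_k=(2\pi)^{-1}\int G(t)\exp(-ikt)\,dt$ and $K_*=\lceil n^{1/12}\rceil+1$. Write $\zeta^k=N^{-1}\sum_p\zeta_p\exp(-ikz_p)$, and define $b^k$ and $\rho^k$ in the same way.

LEMMA 4.3. *With probability tending to one, $\frac12\|\phi_k\|_k\le\|\hat\phi_k\|_k\le\frac32\|\phi_k\|_k$ for all $|k|\le K_*$. Moreover,*

$$\hat G_k-G_k=\frac{\langle\phi_k,\zeta^k\rangle_k}{\|\phi_k\|_k^2}+\frac{r_k}{\|\phi_k\|_k},\qquad\sum_{|k|\le K_*}|r_k|^2=O_p(n^{-1}).$$

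*Proof.* For $|e|\le1$, the integral $\int_{-\pi}^\pi G^*(z+e)\,dz$ equals $e$ plus a constant. The midpoint rule approximates it with error $O(N^{-2})$. Lemma 4.2 therefore gives $E(\hat e_\alpha-e_\alpha)^2\le C/n$ for each $\alpha\in A$.

Put $\delta_k=\|\hat\phi_k-\phi_k\|_k$. Since

$$\sum_{(a,a')\in\mathcal F_j}(a'-a)^{-1}\le2\cdot16^j,\tag{4.3}$$

we have $E\delta_k^2\le Ck^6/n$. Hence $\sum_{|k|\le K_*}\delta_k^2=O_p(K_*^7/n)=o_p(1)$. As $\|\phi_k\|_k\ge1$, the first assertion follows.

For $|z|\le\pi$ and $|e|\le1$, we have $G(z+e)=\sum_kG_k\exp\{ik(z+e)\}$. The terms with $|k|\ge N/2$ sum to $O(N^{1/2-s})$, and we absorb them into $\rho_p$. Discrete orthogonality then gives, on $A$,

$$T_k=G_k\phi_k+\zeta^k+b^k+\rho^k\qquad(|k|\le K_*).$$

The distance in $\|\cdot\|_k$ between $\hat\phi_k/\|\hat\phi_k\|_k^2$ and $\phi_k/\|\phi_k\|_k^2$ equals $\delta_k/(\|\phi_k\|_k\|\hat\phi_k\|_k)$. On the event in the first assertion, it follows that

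$$|r_k|\le C\{|G_k|\delta_k+\|b^k\|+\|\rho^k\|_k+\delta_k\|\zeta^k\|_k\}.$$

We bound the four sums of squares over $|k|\le K_*$. For the first two,

$$E\sum|G_k|^2\delta_k^2\le Cn^{-1}\sum k^6|G_k|^2\le C/n,\qquad\sum\|b^k\|^2\le N^{-1}\sum_p\|b_p\|^2\le C/n.$$

For the third, Bessel's inequality gives $\sum_kE|\rho^k(\alpha)|^2\le Cn^{-4/3}$ for each $\alpha$. Grouping the frequencies by $j(k)$ and using (4.3),

$$E\sum\|\rho^k\|_k^2\le Cn^{-4/3}\sum_{j\le j(K_*)}16^j\le Cn^{-4/3}K_*^4\le C/n.$$

For the fourth, independence and Lemma 4.2 give

$$E|\langle\psi,\zeta^k\rangle|^2\le C\|\psi\|^2/n.\tag{4.4}$$

Summing over an orthonormal basis of the range of $\Pi_k$ yields $E\|\zeta^k\|_k^2\le C(1+|k|)/n$. Thus

$$\sum\delta_k^2\|\zeta^k\|_k^2\le\Big(\sum\delta_k^2\Big)\Big(\sum\|\zeta^k\|_k^2\Big)=O_p(K_*^9/n^2)=o_p(n^{-1}).\qquad\square$$

**Proof of Theorem 2.1(a).** By Lemma 4.3, (4.2) and (4.4), every nonrandom $1\le K\le K_*$ satisfies

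$$\sum_{|k|\le K}|\hat G_k-G_k|^2=O_p\{V(K)/n\}.\tag{4.5}$$

Since $\hat V\ge1$ and $s\ge6$, we have $\hat K+1\le K_*$. With probability tending to one, $c_1V(K)\le\hat V(K)\le c_2V(K)$ for all $1\le K\le K_*$. Work on this event.

First, $(\hat K+1)^{2s}V(\hat K+1)>n/c_2$. As $V$ is increasing, this implies $\hat K+1\ge cK_n$. Hence

$$\sum_{|k|>\hat K}|G_k|^2\le CK_n^{-2s}.$$

Second, $\hat K\le K^+$, where $K^+$ is the largest integer $K\le K_*$ with $K^{2s}V(K)\le n/c_1$. If $K^+\le K_n$, then $V(K^+)/n\le R_n^2$. Otherwise $V(K^+)/n\le(K^+)^{-2s}/c_1\le R_n^2/c_1$. Apply (4.5) at $K^+$ and use Parseval's identity. Since $G=g$ on $J$, the result follows. $\square$

**Proof of Theorem 2.1(b).** Constants may now depend on $g_0$. Write $Z=\boldsymbol\gamma^T\mathbf X$, let $\epsilon_0$ be the error under $P_0$, and put $\mathcal E=\{e_\alpha:\alpha\in A\}$. Fix $t_0\in J$ and an integer $K\ge1$. With $\omega_k=2\pi k/|J|$, consider perturbations

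$$u(t)=\sum_{k=1}^Ku_k\cos\{\omega_k(t-t_0)\}.$$

We shall change the link by $u$, and change the error law between the levels in $A$ so as to hide most of the effect.

*Step 1: interpolation across the gaps.* Put $r=1/\omega_K$ and $w=r^3/3$. Call a component of $\mathbb R\setminus\mathcal E$ *long* if its length exceeds $r$. There are at most $C/r$ long components.

On a bounded long component, let $L(z,e)$ interpolate $u(z+e)$ linearly in $e$ between the endpoints. On an unbounded component, let $L(z,e)$ be the value at the finite endpoint.

Choose a smooth function $\kappa(e)\in[0,1]$ with $|\kappa^{(j)}|\le Cw^{-j}$ for $j=1,2$, as follows. It equals one outside the long components and within $w/2$ of their endpoints. It vanishes at points of a long component that are farther than $w$ from its endpoints. Let $\chi(e)\in[0,1]$ be a fixed smooth function, equal to one on $[-1,1]$ and supported in $[-2,2]$. Define

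$$\tilde u(z,e)=\chi(e)\big[\kappa(e)u(z+e)+\{1-\kappa(e)\}L(z,e)\big].$$

This function is smooth, depends linearly on $u$, and equals $u(z+e)$ for $e\in\mathcal E$.

In a long component, $|u(z+e)-L(z,e)|\le2w\|u'\|_\infty$ on the support of $\kappa$, and $|\partial_eL|\le\|u'\|_\infty$. Also, $\partial_z\tilde u$ is obtained by applying the same construction to $u'$. It follows that

$$\|\tilde u\|_{C^2}\le C\|u\|_*,\qquad\text{where }\ \|u\|_*=\|u\|_{H^s[-2,2]}+w^{-1}\|u\|_{C^1}.\tag{4.6}$$

The construction sends $\exp(i\omega t)$ to a function $\exp(i\omega z)\psi_\omega(e)$. Here $|\psi_\omega|\le1$, and $\psi_\omega$ is supported in $[-2,2]$. Moreover,

$$\int|\psi_\omega'|^2\le C\Big\{1+\omega^2\Big(|\mathcal E|+\sum_{\lambda\le r}\lambda\Big)+\sum_{\lambda>r}\frac{1-\cos\omega\lambda}{\lambda}+\frac{\omega^2w}{r}\Big\}.$$

The last term accounts for the zones of width $w$ at the ends of the long components. For $|\omega|\le\omega_K$, it is at most one, and $\omega^2\lambda\le3(1-\cos\omega\lambda)/\lambda$ whenever $\lambda\le r$. By (4.1), the right side is therefore at most $CI(\omega)$. Orthogonality in $z$ gives

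$$\int_J\int\{\tilde u^2+(\partial_e\tilde u)^2\}\,de\,dz\le C\sum_ku_k^2I(\omega_k).\tag{4.7}$$

*Step 2: the perturbed models.* Keep the law of $(\mathbf X,\epsilon_0)$ fixed, and let $P_u$ be the law of the data when

$$Y=g_0\{Z+\epsilon_0+\tilde u(Z,\epsilon_0)\}.$$

This is model (1.1) with link $g_u=g_0\circ(\mathrm{id}+u)$ and error $\epsilon=\Theta(Z,\epsilon_0)$, where

$$\Theta(z,e)=(\mathrm{id}+u)^{-1}\{z+e+\tilde u(z,e)\}-z.$$

Suppose that $\|u\|_*$ is below a sufficiently small constant. By (4.6), $\Theta(z,e)-e$ has $C^2$ norm $O(\|u\|_*)$. Thus $\Theta(z,\cdot)$ is increasing, and the change of variables formula shows that Condition 3 holds with $2B$. The map $\Theta(z,\cdot)$ fixes every point of $\mathcal E$, so Condition 4 holds with the same $e_\alpha$. Since $g_0$ is smooth, $g_u$ satisfies Condition 1 with $2B$. Hence $P_u\in\mathcal N(P_0)$.

*Step 3: divergences.* Given $\mathbf X=\mathbf x$, the variable $g_0^{-1}(Y)-Z$ has a density $p_u$ determined by

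$$p_u(e+\tilde u)=\frac{f(e|\mathbf x)}{1+\partial_e\tilde u}.$$

This density is $C$-Lipschitz, is bounded below on $[-2,2]$, and equals $f(\cdot|\mathbf x)$ elsewhere.

Suppose that $u$ and $u+v$ are both as in Step 2. At the point $e+\tilde u+\tilde v$, the densities $p_{u+v}$ and $p_u$ differ by at most $C(|\tilde v|+|\partial_e\tilde v|)$. Bound the Kullback–Leibler divergence by the chi-squared divergence. The density of $Z$ is bounded and has bounded support, and $\tilde v$ is periodic in $z$. Thus (4.7) gives

$$\mathrm{KL}(P_{u+v}^n,P_u^n)\le Cn\sum_kv_k^2I(\omega_k).\tag{4.8}$$

*Step 4: Assouad's argument* [see Tsybakov (2009), Section 2.7]. Choose $K$ with $\omega_K\le K_n<\omega_{K+1}$. Take $u_k=\sigma_ka_k$, where $\sigma_k=\pm1$ and $a_k=c_0\{nI(\omega_k)\}^{-1/2}$. Lemma 4.1(a) gives

$$\sum_ka_k^2\asymp c_0^2V(K_n)/n=c_0^2K_n^{-2s}.$$

Consequently, $\|u\|_{H^s[-2,2]}\le Cc_0$ and $w^{-1}\|u\|_{C^1}\le Cc_0K_n^{9/2-s}$. For small $c_0$, Step 2 applies to all these perturbations. By (4.8), we may also arrange that models differing in one sign have divergence at most $1/2$.

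Given $\check g$, put $\check u=g_0^{-1}\circ\check g-\mathrm{id}$. Let $\check\sigma_k$ be the sign of its $k$th cosine coefficient on $J$. Since $g_0^{-1}$ is Lipschitz,

$$\|\check g-g_u\|_J^2\ge c\sum_ka_k^2\,1\{\check\sigma_k\ne\sigma_k\}.$$

Under the uniform prior on signs, Pinsker's inequality shows that each sign is missed with probability at least $1/4$. The last sum therefore has mean at least $\frac14\sum a_k^2$. As it never exceeds $\sum a_k^2$, it is at least $\frac18\sum a_k^2$ with probability at least $1/8$. This proves (b). $\square$

**Proof of Theorem 2.2.** If $A$ has $m$ points, then $I(\omega)\le1+C\sum\min(\omega^2l,1/l)$. Each gap satisfies

$$\int_0^\infty\omega^{-2}\min(\omega^2l,1/l)\,d\omega=2,$$

whatever its length. Hence $\int_1^\infty I(\omega)\omega^{-2}d\omega\le Cm$. By the Cauchy–Schwarz inequality,

$$(\log K)^2=\Big(\int_1^K\frac{d\omega}\omega\Big)^2\le CmV(K).$$

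Taking $K=K_n$ and using (4.2) proves (a).

For (b), put $\vartheta=(\log n)/m\le1$ and $x_k=B^{-1}\exp(-k\vartheta)$. The gaps have lengths $x_k-x_{k+1}\le\vartheta x_k$ and $x_{m-2}\le8/n$. Let $r\ge8/n$, and take the largest $x_k$ not exceeding $r/\vartheta$. Every gap below $\alpha_0+x_k$ has length at most $r$, so

$$S(r)\ge x_k\ge c\min(1,r/\vartheta).$$

Lemma 4.1(b) now gives $1/I(\omega)\le C(\omega^{-2}+\vartheta/\omega)$ for $1\le\omega\le K_n$. Hence $nR_n^2=V(K_n)\le C(1+\vartheta\log n)$. $\square$

**Proof of Theorem 2.3.** Since $nR_n^2=V(K_n)$ and $K_n\to\infty$, the $L_2$ assertion follows from Theorem 2.1.

Suppose that (2.1) holds and $s\ge7$. We show that $\hat g_{K_*}(t)-g(t)=O_p(n^{-1/2})$. The truncation error is $O(K_*^{1/2-s})=o(n^{-1/2})$. By the Cauchy–Schwarz inequality and (4.2), the terms $r_k$ of Lemma 4.3 contribute $O_p\{(V(\infty)/n)^{1/2}\}$. What remains is

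$$\frac1N\sum_p\langle\psi_p,\zeta_p\rangle,\qquad\psi_p=\sum_{|k|\le K_*}\exp\{ik(z_p-t)\}\frac{\Pi_k\phi_k}{\|\phi_k\|_k^2}.$$

By Lemma 4.2 and discrete orthogonality, its variance is at most

$$\frac C{nN}\sum_p\|\psi_p\|^2=\frac Cn\sum_{|k|\le K_*}\|\phi_k\|_k^{-2}\le\frac{CV(\infty)}n.$$

Conversely, suppose that $V(\infty)=\infty$. Use the preceding lower bound construction with $t_0=t$ and $K$ fixed. Put

$$\tau_K=\sum_{k\le K}1/I(\omega_k),\qquad u_k=c_0(n\tau_K)^{-1/2}/I(\omega_k).$$

Then $\|u\|_*\to0$ as $n\to\infty$, so $P_u$ and $P_{-u}$ belong to $\mathcal N(P_0)$ for large $n$. By (4.8), their divergence is at most $1/2$, for a small $c_0$ that does not depend on $K$.

Their links differ at $t$ by at least $c(\tau_K/n)^{1/2}$. Every estimator thus errs by half this amount, with probability at least $1/4$, under one of the two models. Since $\tau_K\to\infty$ as $K\to\infty$, no estimator has a uniformly $O_p(n^{-1/2})$ error. $\square$

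**Proof of Theorem 2.4.** Constants may now depend on $A$ and $D$.

(a) If $A$ is finite, $I$ is bounded, so $V(K)\asymp K$. If $A$ is infinite, then either $|A|>0$ or $W(r)\to\infty$ as $r\to0$. In both cases Lemma 4.1(c) gives $\int_\Omega^{2\Omega}d\omega/I=o(\Omega)$. Hence $V(K)=o(K)$, and (1.4) gives the claim.

(b) For necessity, use Lemma 4.1(b) with $r=1/\omega$ and change variables. For sufficiency, integrate Lemma 4.1(c) against $d\Omega/\Omega$ over $[1,\infty)$. The left side is at least $(\log2)\int_2^\infty d\omega/I$. The right side is at most a constant times the second integral in (b).

(c) Let $D\in(0,1)$ be smaller than the lower box dimension. Then at least $cx^{-D}$ intervals of length $x$ are needed to cover $A$, for every $0<x\le1$.

Let $M$ be the number of gaps longer than $r$. Removing them from $\Lambda$ leaves $M+1$ intervals of total length $S=S(r)>0$. These can be covered by $2(M+1)$ intervals of length $S/(M+1)$. Hence $M+1\ge cS^{-D/(1-D)}$. The gaps have total length at most one, so the Cauchy–Schwarz inequality gives

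$$W(r)\ge1+M^2\ge cS^{-2D/(1-D)}.\tag{4.9}$$

Take $r=1/(B\Omega)$ and write $\nu=\nu(D)$. If $D>1/3$, then $\nu<0$, and Lemma 4.1(c) with (4.9) yields

$$\int_\Omega^{2\Omega}\frac{d\omega}{I}\le C\min\{(\Omega S)^{-1},S^{|\nu|/2}\}\le C(\Omega^{-1/2}+\Omega^{-|\nu|/4}).$$

The last step distinguishes the cases $S\ge\Omega^{-1/2}$ and $S<\Omega^{-1/2}$. Summing over dyadic $\Omega$ proves (2.1).

If $D<1/3$, put $y=\Omega^2S$. The same two bounds give

$$\int_\Omega^{2\Omega}\frac{d\omega}{I}\le C\Omega^\nu y^{D/(1-D)}(1+y)^{-1/2}\le C\Omega^\nu.$$

Thus $V(K)\le CK^\nu$ for $K\ge1$, which gives the stated rate.

(d) Let $0<D\le1/3$. Let $A$ consist of the points of $[1/4,3/4]$ that lie within $q_j^{-1/D}/2$ of $q_j^{-1}\mathbb Z$ for every $j$. If the integers $q_j$ increase rapidly enough, $A$ has Hausdorff dimension $D$ [Falconer (2003), Example 4.7].

Fix a large $q=q_j$, and put $\mu=q^{-1/D}$ and $r=1/(2q)$. Every gap of length at most $r$ lies inside one of the intervals of length $\mu$ centered on $q^{-1}\mathbb Z$. Therefore

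$$S(r)\le Cq\mu,\qquad W(r)\le Cq^2.\tag{4.10}$$

If $D=1/3$, Lemma 4.1(b) gives $I(\omega)\le Cq^2$ for $0\le\omega\le q^2$, under every admissible error law. Hence $\int_{q^2/2}^{q^2}d\omega/I\ge c$ for every large $q_j$, and (2.1) fails.

If $D<1/3$, take $\epsilon$ independent of $\mathbf X$, with density equal to one between its quartiles. Then $\lambda=l$ for each gap. Every $l$ is within $\mu$ of $q^{-1}\mathbb Z$. So for $\omega\in2\pi q\mathbb Z$ we have $2(1-\cos\omega l)\le\omega^2\min(l,\mu)^2$, and (4.10) gives

$$I(\omega)\le1+\omega^2\{S(r)+\mu^2W(r)\}\le1+C\omega^2q\mu.$$

Put $K=(q\mu)^{-1/2}$. Then $I$ is bounded at the multiples of $2\pi q$ in $[0,K]$. By Lemma 4.1(a), it is also bounded within unit distance of them. Thus $V(K)\ge cK/q=cK^{\nu(D)}$.

By (1.4), $R_n^2\ge\min\{K^{-2s},V(K)/n\}$ for every $K$. Taking $n=\lfloor K^{2s+\nu(D)}\rfloor$ completes the proof. $\square$

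**Verification of the examples.** For the equally spaced levels of Example 1.1, $I\le Cm^2$, so $V(K)\ge cK/m^2$. If $nR_n^2=V(K_n)$ is bounded, then $K_n\ge cn^{1/(2s)}$. Hence $m\ge cn^{1/(4s)}$.

In Example 1.2, the $k$th gap has length of exact order $k^{a-1}\exp(-k^a)$. Summation gives, as $r\to0$,

$$S(r)\asymp r^2W(r)\asymp r\{\log(1/r)\}^{1/a-1}.$$

By Lemma 4.1(b), $I(\omega)\asymp\omega(\log\omega)^{1/a-1}$ for large $\omega$. The three cases follow by integration, since $\log K_n\asymp\log n$. $\square$
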